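# How Many Groups Can Conformal Prediction Resolve? A Sharp Law for Conditional Coverage with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised conformal prediction uses unlabeled data to reduce the number of calibration labels. The need is greatest for coverage conditional on many groups. We determine how much unlabeled data can help in this setting when validity must hold for every distribution. With $n$ labeled and $N$ unlabeled examples, approximate conditional coverage can be nontrivial up to a number of groups of order

$$K^*=(n+N)\log\Big(1+\frac{n^2}{n+N}\Big),$$

and in general no further. Below this scale, one procedure, valid for all distributions, matches the oracle whenever the score is nearly conditionally calibrated. Above it, every valid procedure is essentially trivial on some such problem. For $K$ groups, unlabeled data therefore reduce the number of labels from order $K/\log K$ to order $\sqrt K$. For arbitrary scores, we also obtain the minimax calibration error under two conditional criteria. In one regime we find its exact value, $(\pi/32+o(1))K/K^*$.

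## 1. Introduction

Split conformal prediction turns any score into prediction sets with a marginal coverage guarantee. Many applications also require coverage within groups. The standard solution calibrates each group separately, so it needs labels from every group.

Zhou et al. (2025) proposed SemiCP to reduce this cost. It imputes scores for unlabeled examples by nearest neighbor matching, and its conditional version shares labels across groups. Its coverage bound contains an unknown imputation bias. Later work shows that unlabeled data can reduce the asymptotic variance of coverage (Wang et al., 2026). Neither result settles whether unlabeled data change the *order* of the number of labels needed for a distribution-free guarantee.

We show that for conditional coverage they do. Two labeled examples from one group carry information about that group's squared miscoverage, and such pairs exist as soon as $K\ll n^2$. The difficulty is that pairs overrepresent frequent groups. Unlabeled data correct this distortion, and they can do so even when most groups never appear in them.

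Our contributions are as follows.

- We introduce PairCP, a procedure with a finite-sample bound on conditional under-coverage. It needs neither the group frequencies nor their number.
- We prove that $K^*$ is the threshold for nontrivial conditional coverage (Theorem 2). The lower bound applies to all set-valued procedures. The threshold grows from $n\log n$ at $N=0$ to $n^2$ at $N\ge n^2$.
- We determine the minimax calibration error jointly in $n$, $N$ and $K$ (Theorem 3), with the exact constant in a semi-supervised regime (Theorem 4).

## 2. Related work

**Conditional coverage.** Distribution-free coverage conditional on a continuous feature forces trivial sets (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). The closest work to ours is Lee and Barber (2021), who use repeated feature values for inference on a conditional mean and identify the threshold $K\asymp n^2$. Their upper bound assumes nearly uniform frequencies, and they leave open the range of settings in which it can be attained. Corollary 1 shows that this assumption cannot simply be dropped. Second-moment coverage, and the use of the smaller score in a pair to control it, are due to Lee, Barber and Willett (2023). In their model the repeated measurements come from the sampling design.

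**The benefits of unlabeled data.** Wang et al. (2026) reduce the limiting coverage variance for marginal coverage and for fixed finite-dimensional classes of conditions. Bashari et al. (2025) use synthetic scores with worst-case bounds on marginal coverage. Chen and Li (2026) use synthetic labels to learn conditional quantiles while retaining marginal validity. We instead require a distribution-free conditional guarantee, with more groups than labels.

**Large alphabets.** Our tools come from functional estimation: signed weights on counts, moment matching, and complex-analytic extremal problems (Valiant and Valiant, 2011; Wu and Yang, 2016, 2019; Polyanskiy and Wu, 2019).

The endpoints of our rates have precedents. Zeng et al. (2024) prove a lower bound $K/(n\log n)$ for a treatment effect with discrete covariates. They also attain $\sqrt K/n+1/\sqrt n$ for a variance-weighted effect when the covariate law is known. At $N=0$, Theorem 3(c) has the $L_1$-distance rate of Jiao et al. (2018). Related phenomena arise in testing with unequal samples (Bhattacharya and Valiant, 2015) and in estimating learnability (Kong and Valiant, 2018). What is new here is the dependence on finite $N$, the exact constant, and the resulting law for prediction sets.

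## 3. Preliminaries

We observe $n\ge1$ labeled pairs and $N\ge0$ unlabeled features. These and the test pair $(X,Y)$ are drawn independently from $P$. Write $M=n+N$ and $K^*=M\log(1+n^2/M)$.

The group $G=G(X)$ takes values in a standard Borel space. The choice $G=X$ is allowed. For a fixed set-valued map $\mathcal C$, let $m_{\mathcal C}(g)=P(Y\notin\mathcal C(X)\mid G=g)$. For $\alpha\in(0,1)$, define

$$\mathrm{Gap}(\mathcal C)=\mathbb E|m_{\mathcal C}(G)-\alpha|,\qquad U(\mathcal C)=\mathbb E(m_{\mathcal C}(G)-\alpha)_+ .$$

These are frequency-weighted conditional versions of the metrics CovGap and UnderCovGap of Zhou et al. A procedure $\hat{\mathcal C}$ is **$\beta$-valid** if $\mathbb E\,U(\hat{\mathcal C})\le\beta$ for every $P$. The test point then falls in a group with miscoverage above $\alpha+t$ with probability at most $\beta/t$.

Given a real-valued score $S$, put $\mathcal C_\tau(x)=\{y:S(x,y)\le\tau\}$ and

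$$m(g,\tau)=P(S(X,Y)>\tau\mid G=g),\qquad R_\varphi(\tau)=\mathbb E\,\varphi(m(G,\tau)).$$

Group thresholds $\tau_g$ fitted on separate data, for example by conditional SemiCP, can be absorbed by replacing $S$ with $S-\tau_G$.

**The issue of limited labeled data.** A group of probability $P_g$ contributes about $n^2P_g^2/2$ labeled pairs, but its weight in $R_\varphi$ is $P_g$. A small amount of probability on frequent groups can therefore account for nearly all pairs. When $K\gg M$, the individual $P_g$ cannot be estimated, so inverse weighting is not available.

## 4. Method

Section 4.1 constructs an estimator of $R_p$ for polynomials $p$. Section 4.2 uses it to define PairCP and states the main theorem.

### 4.1. Semi-supervised estimation of conditional miscoverage

For an integer $r\ge2$, an **$r$-filter** is a real sequence $h$ such that

$$h(0)=\dots=h(r-2)=1,\qquad B:=\sup_j\,(j+1)|h(j)|<\infty .$$

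Its **response** is $f(\lambda)=\mathbb E\,h(\mathrm{Poi}(\lambda))$. Let $n\ge8$, choose $M_0\in[n,M]$, and put $\rho=n/M_0$ and $\zeta=1-n^{-1/3}\ge1/2$.

1. Draw independent $n'\sim\mathrm{Poi}(\zeta n)$ and $N'\sim\mathrm{Poi}(\zeta(M_0-n))$. Keep $n'$ labeled examples and the features of $N'$ other examples. Let $T_g$ be the number kept in group $g$, and $L_g$ the number of these that are labeled.
2. Split the labeled examples of group $g$, in order of arrival, into $\lfloor L_g/r\rfloor$ blocks of size $r$.
3. Give each block in group $g$ the weight $\omega_g=u(T_g)/b(T_g)$, where
$$u(t)=\frac{t\,(1-h(t-1))}{\zeta M_0},\qquad b(t)=\mathbb E\lfloor \mathrm{Bin}(t,\rho)/r\rfloor .$$
For $t<r$ we have $u(t)=0$, and we set the weight to zero.
4. For $p(m)=\sum_{j=0}^r p_jm^j$ and $\tau\in[-\infty,\infty)$, set
$$\hat R_p(\tau)=\sum_g\omega_g\sum_{\text{blocks in }g}\ \sum_{j=0}^r p_j\,\mathbf 1\{\text{the first $j$ scores of the block exceed }\tau\}.$$

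Step 1 *overflows* if $n'>n$ or $n'+N'>M$. By the Poisson tail bound, this has probability at most $2e^{-n^{1/3}/2}$. Our procedures then return the full label set. In the analysis, $\hat R_p$ is defined from an unlimited i.i.d. supply, which agrees with the above when there is no overflow.

**Theorem 1 (Uniform estimation).** *Let $K\le\infty$ be the number of atoms of $G$. Put $\lambda_g=\zeta M_0P(G=g)$ and $\|p\|_1=\sum_j|p_j|$. There is an absolute constant $C$ such that, for every $P$,*

$$\mathbb E\hat R_p(\tau)=\mathbb E\big[(1-f(\lambda_G))\,p(m(G,\tau))\big],$$

$$\mathbb E\sup_\tau|\hat R_p(\tau)-\mathbb E\hat R_p(\tau)|\le\|p\|_1\left[\frac{Cr}{\sqrt n}+C^rB\,\frac{\sqrt{\min(K,M_0)}}{M_0}\Big(\frac{M_0}{n}\Big)^{r/2}\right].$$

The proof is in Appendix B.1. A good filter has a small response and a moderate $B$. With $\operatorname{sinc}z=(\sin z)/z$ and a parameter $d>0$, the **standard filter** has response

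$$f(\lambda)=\mathbb P\big(\mathrm{Bin}(2r,\chi(\lambda))>r\big),\qquad \chi(\lambda)=e^{-\lambda/(4r)}\operatorname{sinc}^2\sqrt{d\lambda/r}.$$

Lemma 2 shows that it satisfies

$$0\le f(\lambda)\le\min\{1,\,2r/(d\lambda)\},\qquad B\le C\,9^re^{4rd}. \tag{1}$$

If some $K'$ groups carry probability at least $1-\gamma$, it follows that

$$\mathbb Ef(\lambda_G)\le\gamma+\frac{4rK'}{dM_0}. \tag{2}$$

### 4.2. The resolution of conditional coverage

PairCP uses the standard filter with

$$r=2,\qquad M_0=\min(M,cn^2),\qquad d=\tfrac1{32}\log(n^2/M_0),$$

where $c\in(0,1/8]$ is a tuning constant. With $p(m)=1-(m-\alpha)^2$, it computes $\hat Q=1-\hat R_p$ and returns $\mathcal C_{\hat\tau}$, where

$$\hat\tau=\min\{\tau\in[-\infty,\infty):\hat Q(\tau)\le\beta^2/2\}.$$

It returns the full label set if no $\tau$ qualifies or if $n<1/c$. Since $p\ge0$ and $f\ge0$, the filter can only bias $\hat Q$ upward. This is why the number of groups need not be known.

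**Theorem 2 (Resolution law).** *Let $\beta,\eta\in(0,1)$.*

*(a) There are $c,a>0$, depending only on $\beta$ and $\eta$, such that PairCP is $\beta$-valid for all $n$, $N$, $G$ and $S$. Suppose in addition that at most $aK^*$ groups carry probability at least $1-a$, and that $\mathrm{Gap}(\mathcal C_\tau)\le a$ for some $\tau\in\mathbb R$. Then its output is contained in $\mathcal C_\tau$ with probability at least $1-\eta$.*

*(b) There is $A$, depending only on $\eta$, with the following property. Suppose $G$ can take $K\ge AK^*$ values. Let $q$ be a distribution on the $J$ labels, with smallest probability $q_{\min}>0$. For every $\beta$-valid procedure there is a $P$, supported on at most $K$ groups, such that $Y\mid G\sim q$ outside groups of total probability at most $\eta$, and*

$$\mathbb E|\hat{\mathcal C}(X)|\ge(1-\alpha)J-\frac{\beta+\eta}{q_{\min}} .$$

The proof is in Appendix B.2. To compare the two parts, let $q$ put mass $1-\alpha$ on label 1 and spread the rest evenly. In part (b), the singleton $\{1\}$ then has gap at most $\eta$. Yet the procedure has expected size at least $(1-\alpha-(\beta+\eta)/\alpha)J$. For small $\beta$ and $\eta$, this is the size obtained by ignoring the data and keeping each label with probability $1-\alpha$. With $aK^*$ groups and a small enough gap, PairCP with the score $\mathbf 1\{y\ne1\}$ returns at most one label with high probability.

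Solving $K\asymp K^*$ gives the number of labels required.

| Unlabeled examples | Labels needed for $K$ groups |
|---|---|
| $N=o(K/\log K)$ | $\Theta(K/\log K)$ |
| $N=\omega(K/\log K)$ | $K^{1/2+o(1)}$ |
| $N\ge K$ | $\Theta(\sqrt K)$ |

*Remark.* Taking the larger of $\hat\tau$ and the split conformal threshold adds marginal validity and preserves $\beta$-validity. Unlabeled examples enter only through their group counts. If class frequencies are known, these counts can be simulated for $G=Y$, so part (a) also covers class-conditional coverage with up to order $n^2$ classes.

The same construction applies to the problem of Lee and Barber (2021).

**Corollary 1.** *Let $Y\in\{0,1\}$, and let $X=G$ range over $K\ge AK^*$ values. Suppose the interval $\hat I(X)$ contains $\mathbb E[Y\mid X]$ with probability at least $1-\alpha$ under every $P$. Then there is a $P$ with $P(\mathbb E[Y\mid X]\ne1/2)\le\eta$ under which $\hat I(X)$ has length at least $1/2$ with probability at least $1-2\alpha-\eta$.*

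Thus, with unknown frequencies and no unlabeled data, an accurate regression estimate no longer ensures short intervals once $K\gg n\log n$.

## 5. Minimax coverage gap

We now drop the condition that some threshold is nearly conditionally calibrated. Let $\varphi$ be continuous and nondecreasing with $\varphi(0)=0$, and fix a target $\beta\in(0,\varphi(1))$. Define

$$\Delta_\varphi=\sup_S\ \inf_{\hat\tau}\ \sup_P\ \mathbb E\,|R_\varphi(\hat\tau)-\beta| .$$

The outer supremum is over prediction problems with a known score and $K$ groups. The infimum is over all randomized threshold rules. The inner supremum is over all $P$ under which the score has no atoms. For $\varphi(m)=m$ and $\beta=\alpha$, the loss is the average coverage gap of Zhou et al.

**Theorem 3 (Minimax rates).** *For $K\ge K_0$, and with $K_0$ and all constants depending only on $\alpha$ and $\beta$, the following hold.*

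*(a) For $\varphi(m)=m$, $\ \Delta_\varphi\asymp n^{-1/2}$.*

*(b) For $\varphi(m)=m^2$,*

$$\Delta_\varphi\asymp\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt K}{n}+\frac{K}{M\log(e+n\sqrt K/M)}\right\}.$$

*(c) For $\varphi(m)=(m-\alpha)_+$ and $n\le K\log K$,*

$$\Delta_\varphi\asymp\min\left\{1,\ \frac{\log(e+(K\log K)/n)}{\log K}+\sqrt{\frac{K}{M\log K}}\right\}.$$

The proof is in Appendix B.3. Part (a) is classical and is included for contrast: the worst-case marginal rate does not depend on $N$. Part (c) shows that a polynomial gain persists for arbitrary scores. Calibrating conditional under-coverage to a fixed small accuracy $\varepsilon$ takes order $K/\log K$ labels if $N=0$, and $K^{1-\Theta(\varepsilon)}$ labels if $N\ge K$.

**Theorem 4 (Exact constant).** *Let $\varphi(m)=m^2$, and fix $\beta$ and $\varepsilon_0>0$. Suppose $n\to\infty$, $n^{3/2+\varepsilon_0}\le M\le n^{2-\varepsilon_0}$ and $M\le K=o(K^*)$. Then*

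$$\Delta_\varphi=\Big(\frac{\pi}{32}+o(1)\Big)\frac K{K^*}.$$

The proof is in Appendix B.4.

## 6. Conclusion

Unlabeled data reduce the label cost of distribution-free conditional coverage by a polynomial factor. The quantity $(n+N)\log(1+n^2/(n+N))$ describes the exchange between the two kinds of data. It also marks the point at which the impossibility of conditional coverage takes effect.

**Limitations.** The guarantee is an average over groups, and the data are assumed i.i.d. The constants in PairCP are not optimized, and we report no experiments. The lower bounds are worst-case statements and do not exclude further gains under structural assumptions.

## References

- Barber, Candès, Ramdas and Tibshirani (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*.
- Bashari, Lotan, Lee, Dobriban and Romano (2025). Synthetic-powered predictive inference. arXiv:2505.13432.
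- Bhattacharya and Valiant (2015). Testing closeness with unequal sized samples. *NeurIPS*.
- Chen and Li (2026). How synthetic labels improve conformal prediction: a perspective on conditional coverage. arXiv:2609.33482.
- DeVore and Lorentz (1993). *Constructive Approximation*. Springer.
- Jiao, Han and Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*.
- Kong and Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lee and Barber (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.
- Lee, Barber and Willett (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
- Lei and Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*.
- Polyanskiy and Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
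- Valiant and Valiant (2011). The power of linear estimators. *FOCS*.
- Vovk (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Wang, Peng, Liu and Zou (2026). Moment-calibrated conformal prediction with side information. arXiv:2610.15268.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhou, Shi, Zeng, Xia, Jing and Wei (2025). Semi-supervised conformal prediction with unlabeled nonconformity score. arXiv:2505.21147.

---

# Supplementary Material

## A. Notation and lemmas

We write $\mathrm{Poi}(t;\lambda)=e^{-\lambda}\lambda^t/t!$, also for complex $\lambda$, and $\mathrm{Bin}(l;t,\rho)$ for binomial probabilities. Total variation distance is denoted TV. The constant $C$ may change from line to line.

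We use two classical facts. See DeVore and Lorentz (1993), and Wu and Yang (2016) for the duality statement in (F2).

**(F1)** If a polynomial $p$ of degree at most $D$ is bounded by 1 on $[-1,1]$, then $|p(w)|\le\max_\pm|w\pm\sqrt{w^2-1}|^D$ on $\mathbb C$. With $x=|w-1|$, the base is at most $1+x+\sqrt{x(x+2)}\le e^{\sqrt{2x}}$. Hence $|p(w)|\le e^{D\sqrt{2|w-1|}}$. By Cauchy's estimate, every polynomial of degree at most $r$ then satisfies $\|p\|_1\le C^r\sup_{[0,1]}|p|$.

**(F2)** Let $E_r$ be the best uniform error in approximating $(m-\alpha)_+$ on $[0,1]$ by polynomials of degree at most $r\ge1$. Then $c_\alpha/r\le E_r\le C/r$ with $c_\alpha>0$. There are two probability measures on $[0,1]$ with the same first $r$ moments whose integrals of $(m-\alpha)_+$ differ by $2E_r$.

### A.1. Filters

**Lemma 1.** *Let $\psi$ be entire, real on $\mathbb R$, and such that $|\psi(z^2)|\le C_0e^{s|\mathrm{Im}\,z|}$. Let $0<\varepsilon\le1/2$. Then $e^{-\varepsilon\lambda}\psi(\lambda)=\mathbb E\,h(\mathrm{Poi}(\lambda))$ for a sequence $h$ with*

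$$\sup_j\,(j+1)|h(j)|\le CC_0\,\varepsilon^{-3/2}\exp\frac{s^2}{8(1-\varepsilon)}.$$

*Proof.* Let $h(j)$ be the $j$th derivative of $e^{(1-\varepsilon)\lambda}\psi(\lambda)$ at zero. Then $|h(0)|\le C_0$. For $j\ge1$, consider the circle $|\lambda|=j/(1-\varepsilon)$. Write $\lambda=z^2$ and $y=|\mathrm{Im}\,z|$, so that $\mathrm{Re}\,\lambda=|\lambda|-2y^2$. On the circle the function has modulus at most

$$C_0e^{j+sy-2(1-\varepsilon)y^2}\le C_0e^{j}e^{s^2/(8(1-\varepsilon))}.$$

Cauchy's estimate and $j!\le e\sqrt j\,(j/e)^j$ give $|h(j)|\le eC_0\sqrt j\,(1-\varepsilon)^je^{s^2/(8(1-\varepsilon))}$. Multiply by $j+1$ and maximize over $j$. ∎

**Lemma 2.** *The standard filter is an $r$-filter and satisfies (1).*

*Proof.* On $[0,\infty)$ we have $0\le\chi\le\min\{1,r/(d\lambda)\}$, and Markov's inequality gives $f\le2\chi$.

Expanding the binomial tail gives $f=\sum_{k=r+1}^{2r}c_k\chi^k$ with $\sum_k|c_k|\le9^r$. Since $|\operatorname{sinc}z|\le e^{|\mathrm{Im}\,z|}$, Lemma 1 applies to $\chi^k$ with $\varepsilon=k/(4r)\in[1/4,1/2]$ and $s=4\sqrt{rd}$. This gives the bound on $B$.

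Finally, $1-f$ is a polynomial in $\chi$ divisible by $(1-\chi)^r$, and $\chi(0)=1$. Hence $e^\lambda f(\lambda)=e^\lambda+O(\lambda^r)$, so $h(j)=1$ for $j<r$. ∎

### A.2. Priors that are hard to distinguish

**The Poisson experiment.** In all lower bounds, $\rho=n/M$. Each group has an intensity $\lambda_g$ and a label distribution. These define a distribution $P$ with group probabilities proportional to $\lambda_g$. Group $g$ yields $\mathrm{Poi}(\lambda_g)$ examples, each labeled independently with probability $\rho$.

Suppose the total intensity is at least $A_1M$, where $A_1>1$. By Chebyshev's inequality, there are more than $n$ labeled examples and more than $M$ examples in all, except with probability at most

$$\frac{2A_1}{(A_1-1)^2\,n}. \tag{3}$$

Given this event, random selection produces $n+1$ labeled and $N$ unlabeled i.i.d. draws from $P$.

**Signed priors.** Let $(\lambda,\sigma)$ be a random pair with $\sigma=\pm1$, and let $\nu_0,\nu_1$ be two laws on label distributions. The prior $\Pi_i$ generates $k$ groups independently. Each group receives a copy of $(\lambda,\sigma)$. Its label distribution is drawn from $\nu_i$ if $\sigma=1$, and from $\nu_{1-i}$ if $\sigma=-1$.

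Let $Q_i^l$ be the law of $l$ labels from one group under $\nu_i$. Consider the event that a group shows $t$ examples, $l$ of them labeled, with label vector $y$. Its probabilities under $\Pi_1$ and $\Pi_0$ differ by

$$a_t\,\mathrm{Bin}(l;t,\rho)\,\big(Q_1^l(y)-Q_0^l(y)\big),\qquad a_t=\mathbb E[\sigma\,\mathrm{Poi}(t;\lambda)]. \tag{4}$$

**Lemma 3.** *Let $1\le r\le D$ be integers and $0<\theta\le1/2$. There is a pair $(\lambda,\sigma)$ with*

$$\frac{\theta r^2}{2500D}\le\lambda\le\frac D{25},\qquad\mathbb E[\sigma\lambda]\ge(1-\theta)\mathbb E\lambda,$$

*such that, whenever $Q_0^r=Q_1^r$, the Poisson experiments under $\Pi_0$ and $\Pi_1$ satisfy $\mathrm{TV}\le k\rho^{r+1}e^{-D}$.*

*Proof.* Let $x_0=\theta(r/D)^2/100$. We first show that the constant 1 has uniform distance at least $1-\theta$ from $\mathrm{span}\{x^r,\dots,x^D\}$ on $[x_0,1]$.

Take $p$ in the span with $|1-p|\le1$ on this interval, so that $|p|\le2$ there. Put $R=(r/(4D))^2\ge x_0$. The map $w=(1+x_0-2z)/(1-x_0)$ sends $[x_0,1]$ onto $[-1,1]$, and $|w-1|\le8R$ when $|z|=R$. By (F1), $|p|\le2e^r$ on that circle. Applying the maximum principle to $p(z)/z^r$ gives

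$$|p(x_0)|\le2(ex_0/R)^r=2(0.16\,e\theta)^r\le\theta .$$

This proves the claim.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation 1 and total mass at least $1-\theta$ that annihilates the span. Rescale the interval by $D/25$ and call the resulting measure $\Gamma$. Draw $\lambda$ from the law proportional to $|\Gamma|(d\lambda)/\lambda$, and let $\sigma$ be the sign of $\Gamma$ at $\lambda$. Then

$$\mathbb E[\sigma\lambda^j]=\mathbb E\lambda\int\lambda^{j-1}\,d\Gamma .$$

This is at least $(1-\theta)\mathbb E\lambda$ for $j=1$, and it vanishes for $r+1\le j\le D+1$.

Only $l>r$ contributes to (4), and $\mathbb P(\mathrm{Bin}(t,\rho)>r)\le2^t\rho^{r+1}$. Expanding $e^{-\lambda}$ in $a_t$, the distance for one group is at most

$$\rho^{r+1}\sum_{t>r}2^t|a_t|\le\rho^{r+1}\sum_{j\ge D+2}\frac{(D/25)^j}{j!}\sum_t\binom jt2^t\le\rho^{r+1}\sum_{j\ge D+2}\Big(\frac{3e}{25}\Big)^j\le\rho^{r+1}e^{-D}.$$

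Summing over the $k$ independent groups completes the proof. ∎

The next lemma converts a pair of priors into a lower bound on $\Delta_\varphi$. Put $\mu=\min\{\beta/\varphi(1),\,1-\beta/\varphi(1)\}$.

**Lemma 4.** *Consider two priors on $k\le K-1$ groups with binary labels, intensities $\lambda_g$, and $m_g=P(Y=1\mid G=g)$. Let*

$$W=\sum_g\lambda_g,\qquad V=\sum_g\lambda_g(\varphi(m_g)-\beta),\qquad\delta=|\mathbb E_1V-\mathbb E_0V|>0,$$

*and let $\mathrm{TV}$ be the distance between their Poisson experiments. For $A_1>1$ and $0<t\le\mu$,*

$$\Delta_\varphi\ge\frac{\delta}{(1+t)A_1M}\left[\frac{1-\mathrm{TV}}2-\frac{\max_i\sqrt{\mathrm{Var}_iV}}{\delta}-\frac{\max_i\mathbb E_iW}{tA_1M}-\frac{2A_1}{(A_1-1)^2n}\right].$$

*In particular, $\Delta_\varphi\ge\delta/(2000M)$ whenever*

$$\mathrm{TV}\le1/2,\qquad\mathrm{Var}_iV\le\delta^2/100,\qquad\mathbb E_iW\le\mu M\quad(i=0,1). \tag{5}$$

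*Proof.* Add one group with intensity $\lambda_\circ=A_1M$ and label 0. Let $X=(G,\xi)$, where $\xi$ is uniform on $[0,1]$ and independent of everything else. Set $S=\xi$ in the added group and $S=\xi+2Y-1$ in the others. These additions do not change TV. For $\tau\in[0,1]$,

$$R_\varphi(\tau)-\beta=\frac{V+\lambda_\circ(\varphi(1-\tau)-\beta)}{W+\lambda_\circ}.$$

Run any threshold rule on the sample extracted from the Poisson experiment. Clip its output $\hat\tau$ to $[0,1]$ and put $\hat V=\lambda_\circ(\beta-\varphi(1-\hat\tau))$. If extraction fails, set $\hat V=0$.

When $W\le t\lambda_\circ$, we have $R_\varphi(0)\ge\beta\ge R_\varphi(1)$. Since $R_\varphi$ is monotone, clipping then does not increase the loss. If extraction also succeeds, the loss is at least $\min(\delta,|\hat V-V|)/((1+t)\lambda_\circ)$.

The two functions $\min(\delta,|\hat V-\mathbb E_iV|)$ take values in $[0,\delta]$ and sum to at least $\delta$. The average of their expectations under the respective priors is therefore at least $\delta(1-\mathrm{TV})/2$. Replacing $\mathbb E_iV$ by $V$ costs at most $\sqrt{\mathrm{Var}_iV}$. The two excluded events are controlled by Markov's inequality and (3). This gives the first bound. For the second, take $A_1=100$ and $t=\mu$. ∎

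## B. Proofs

### B.1. Proof of Theorem 1

A value of $G$ that is not an atom almost surely appears at most once, and so contributes nothing. Across atoms, the pairs $(T_g,L_g)$ are independent, with $T_g\sim\mathrm{Poi}(\lambda_g)$ and $L_g\mid T_g\sim\mathrm{Bin}(T_g,\rho)$. Let $Z_g=\omega_g\lfloor L_g/r\rfloor$. Then

$$\mathbb EZ_g=\mathbb Eu(T_g)=P(G=g)\,(1-f(\lambda_g)).$$

Given the counts, the blocks are independent, and each contributes $\omega_g\,p(m(g,\tau))$ in mean. Since $f(0)=1$, the formula for the mean follows.

For the deviation, it suffices to treat $p(m)=m^j$. Let $V_i$ be the minimum of the first $j$ scores of block $i$, with $V_i=\infty$ if $j=0$. Let $g(i)$ be its group. The centered estimator equals

$$\sum_i\omega_{g(i)}\big(\mathbf 1\{V_i>\tau\}-m(g(i),\tau)^j\big)+\sum_g(Z_g-\mathbb EZ_g)\,m(g,\tau)^j .$$

For the first sum, condition on the counts and symmetrize. After sorting the $V_i$, the supremum is bounded by a maximum of Rademacher partial sums. Doob's inequality bounds its expectation by $4\sqrt\Xi$, where

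$$\Xi=\mathbb E\sum_i\omega_{g(i)}^2=\sum_g\mathbb E\big[u(T_g)^2/b(T_g);\,T_g\ge r\big].$$

For the second sum, write $m(g,\tau)^j=\mathbb P(V_g'>\tau)$ with fresh independent variables $V_g'$. Jensen's inequality, sorting and Doob's inequality bound the expected supremum by $2(\sum_g\mathrm{Var}Z_g)^{1/2}$. Infinitely many atoms are handled by taking limits, since $\sum_g\mathbb E|Z_g|<\infty$.

It remains to bound these two quantities. Removing one label changes $\lfloor L/r\rfloor$ only if $r$ divides $L$. The Efron–Stein inequality therefore gives

$$\mathrm{Var}(\lfloor L/r\rfloor\mid T)\le\mathbb E[L\,\mathbf 1\{r\text{ divides }L\}\mid T]\le r\,b(T).$$

Hence $\sum_g\mathrm{Var}Z_g\le r\Xi+\sum_g\mathrm{Var}\,u(T_g)$.

Let $t\ge r$. Clearly $b(t)\ge\rho^r$. If $\rho t\ge2r$, then $b(t)\ge\rho t/r-1\ge\rho t/(2r)$. Otherwise, requiring a success in each of $r$ disjoint batches gives

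$$b(t)\ge(1-e^{-\rho\lfloor t/r\rfloor})^r\ge(\rho t/(4r))^r .$$

In both cases $t^2/b(t)\le2rt/\rho+r^2(4/\rho)^r$. Since $u(t)^2\le8(t^2+B^2)/M_0^2$, we obtain

$$\frac{u(t)^2}{b(t)}\le\frac8{M_0^2}\Big(\frac{2rt}\rho+\frac{r^24^r+B^2}{\rho^r}\Big).$$

Splitting $u$ into its linear and bounded parts also gives

$$\mathrm{Var}\,u(T_g)\le\frac{8}{M_0^2}\big(\lambda_g+B^2\,\mathbb P(T_g\ge1)\big).$$

Sum over $g$, using $\sum_g\lambda_g\le M_0$, $\sum_g\mathbb P(T_g\ge1)\le\min(K,M_0)$, $\rho M_0=n$ and $B\ge1$. ∎

### B.2. Proof of Theorem 2 and Corollary 1

**Part (a).** We will choose $a<c^2$. If $n<1/c$, the output is the full set, which is valid. In that case $aK^*\le an^2<1$, so the additional hypothesis cannot hold. Assume therefore that $n\ge1/c$.

Let $Q(\tau)=\mathbb E(m(G,\tau)-\alpha)^2$ and $Z=\sup_\tau|\hat Q-\mathbb E\hat Q|$. By (1), $B\le C(n^2/M_0)^{1/4}$. For every $P$, Theorem 1 gives

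$$Q\le\mathbb E\hat Q\le Q+\mathbb Ef(\lambda_G),\qquad\mathbb EZ\le Cn^{-1/2}+C(M_0/n^2)^{1/4}\le Cc^{1/4}.$$

Choose $c$ so that $\mathbb EZ\le\eta\beta^2/8$ and overflow has probability at most $\eta/2$.

If the full set is returned, then $U=0$. Otherwise $U^2\le Q(\hat\tau)\le\beta^2/2+Z$. Thus $\mathbb EU^2\le\beta^2$, and PairCP is $\beta$-valid.

Next, $dM_0\ge cK^*/64$. If $M_0=M$, this follows from $\log x\ge\frac12\log(1+x)$ for $x\ge2$. Otherwise it follows from $K^*\le n^2$. Under the additional hypothesis, (2) and $Q(\tau)\le\mathrm{Gap}(\mathcal C_\tau)$ give

$$\hat Q(\tau)\le2a+512a/c+Z .$$

Choose $a$ so that $2a+512a/c\le\beta^2/4$. By Markov's inequality, $\mathbb P(Z>\beta^2/4)\le\eta/2$. Outside this event and overflow, $\hat\tau\le\tau$.

**Part (b).** Use one feature value per group and put $\theta=\eta^2/16$. Let $\nu_0$ be concentrated on $q$. Let $\nu_1$ be the law of a point mass at a label drawn from $q$. Then $Q_0^1=Q_1^1$. Let $e(P)$ be the probability of the groups with $\sigma=-1$. We construct signed priors with two properties:

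- (i) $\mathbb E_i\,e(P)\le2\theta$ for $i=0,1$.
- (ii) The two mixture laws of $n+1$ labeled and $N$ unlabeled examples are within $5\theta$ in total variation.

*Case $M>n^2$.* Use $K$ equally likely groups, all with $\sigma=1$. The laws agree unless two labeled examples share a group. This has probability at most $n^2/K$. Since $K^*\ge n^2\log2$, both properties hold for large $A$.

*Case $M\le n^2$.* Put $C_1=10^4A_1/\theta^2$, where $A_1$ is so large that (3) and $(2\log C_1+3)/A_1$ are both at most $\theta$ for all $n$. Apply Lemma 3 with

$$r=1,\qquad D=\lceil2\log(C_1n^2/M)\rceil,\qquad k=\lceil2A_1M/\mathbb E\lambda\rceil\le5001A_1MD/\theta .$$

Then $k\le AK^*$ for some $A$ depending only on $\eta$. As $De^{-D/2}\le1$, the Poisson experiments are within

$$k\rho^2e^{-D}\le\frac{5001A_1}{\theta}\cdot\frac{n^2}{M}\,e^{-D/2}\le\theta .$$

The total intensity $W$ has $\mathbb EW\ge2A_1M$ and $\mathrm{Var}\,W\le(D/25)\mathbb EW$. Since $n^2/M\le M$, we have $D\le(2\log C_1+3)M$. Chebyshev's inequality gives $\mathbb P(W<\mathbb EW/2)\le D/(A_1M)\le\theta$.

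The groups with $\sigma=-1$ have expected total intensity at most $\theta\,\mathbb EW/2$, which yields (i). Under each prior, extraction fails with probability at most $2\theta$, which yields (ii).

*The size bound.* Treat the last labeled example as the test point, and let

$$\Psi=\frac{q_{\min}}{q_Y}\big(\mathbf 1\{Y\notin\hat{\mathcal C}(X)\}-\alpha\big)\in[-\alpha,1-\alpha].$$

In a group $g$ with a deterministic label, the conditional mean of $\Psi$ is at most $(m_{\hat{\mathcal C}}(g)-\alpha)_+$. Validity and (i) give $\mathbb E_1\Psi\le\beta+2\theta$. By (ii), $\mathbb E_0\Psi\le\beta+7\theta$.

Define $\Lambda(P)=q_{\min}\big((1-\alpha)J-\mathbb E_P|\hat{\mathcal C}(X)|\big)\ge-1$. This is the mean of $\Psi$ when the test label is replaced by an independent draw from $q$. Under $\Pi_0$, the replacement changes the mean by at most $e(P)$. Hence $\mathbb E_0\Lambda(P)\le\beta+9\theta$.

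Suppose that $\Lambda(P)>\beta+\eta$ whenever $e(P)\le\eta$. Since $\Pi_0(e(P)>\eta)\le2\theta/\eta$, we would have

$$\mathbb E_0\Lambda(P)\ge\beta+\eta-6\theta/\eta>\beta+9\theta .$$

This is a contradiction, so the required $P$ exists. ∎

**Proof of Corollary 1.** Use the same priors with $q$ uniform on $\{0,1\}$. Under $\Pi_1$, $Y=\mathbb E[Y\mid X]$ in groups with $\sigma=1$. Thus $Y\in\hat I(X)$ with probability at least $1-\alpha-2\theta$. By (ii), this probability is at least $1-\alpha-7\theta$ under $\Pi_0$.

Under $\Pi_0$, we also have $1/2\in\hat I(X)$ with probability at least $1-\alpha-2\theta$. The length is therefore at least $1/2$ with probability at least $1-2\alpha-9\theta$. Discarding the $P$ with $e(P)>\eta$ costs at most $2\theta/\eta$, and $9\theta+2\theta/\eta<\eta$. ∎

### B.3. Proof of Theorem 3

Write $\ell=\log K$, $x=n\sqrt K/M$ and $r_*=\ell/\log(e+K\ell/n)\le\ell$.

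**Upper bounds.** Given a right-continuous estimate $\hat R$ of $R_\varphi$, take $\hat\tau=\inf\{\tau:\hat R(\tau)\le\beta\}$. The function $R_\varphi$ is continuous, with limits $\varphi(1)$ and $0$. Therefore

$$|R_\varphi(\hat\tau)-\beta|\le\sup_\tau|\hat R(\tau)-R_\varphi(\tau)|. \tag{6}$$

Overflow and the case $n<8$ contribute $O(n^{-1/2})$.

*(a)* Use the empirical survival function and the Dvoretzky–Kiefer–Wolfowitz inequality.

*(b)* Use the standard filter with $r=2$, $M_0=M$ and $d=\frac1{16}\log(e+x)$. By Theorem 1, (1) and (2), the expected error is at most

$$C\Big(\frac1{\sqrt n}+\sqrt{e+x}\,\frac{\sqrt K}n+\frac K{M\log(e+x)}\Big).$$

The claim follows from $\sqrt{e+x}\le C(1+x/\log(e+x))$ and $x\sqrt K/n=K/M$.

*(c)* Let $r_0=\min(r_*,\sqrt{M\ell/K})$. We must show that the error is $O(1/r_0)$. Let $c>0$ be a small absolute constant. We may assume $r_0\ge\max(4,2/c)$, since the bound is otherwise trivial. Then $n\ge K^{3/4}$.

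Put $M_0=\min(M,K\ell)$, so that $M_0\ge n$ and $r_0^2\le M_0\ell/K$. Let $\bar r$ be the largest power of two not exceeding $cr_0$. Taking successive differences of the best approximations in (F2) gives

$$\varphi=\sum_{r=2,4,\dots,\bar r}p^{(r)}+O(1/\bar r)\ \text{ on }[0,1],\qquad\deg p^{(r)}\le r,\qquad\sup_{[0,1]}|p^{(r)}|\le C/r .$$

Estimate $R_{p^{(r)}}$ with blocks of size $r$ and the standard filter with $d=c\ell/r$. By (2), the total bias of these estimators is at most

$$\sum_r\frac Cr\cdot\frac{4r^2K}{c\ell M_0}\le\frac{8C\bar rK}{c\ell M_0}\le\frac{8C}{r_0}.$$

For the deviations, (F1) and (1) show that $\|p^{(r)}\|_1$, $C^r$ and $B$ are each at most $CK^{Cc}$. Also $(M_0/n)^{r/2}\le K^{c/2}$, because $r\le cr_*$. Both $n^{-1/2}$ and $\sqrt K/M_0$ are at most $K^{-1/4}$. For small $c$, Theorem 1 bounds the total deviation by $CK^{-1/8}=O(1/r_0)$.

**Lower bounds.** In each case we verify (5), taking $K_0$ large.

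*The term $n^{-1/2}$ in (a) and (b).* Use one group of intensity $\mu M$, with $m=1/2$ or $m=1/2+c/\sqrt n$. The Kullback–Leibler divergence is $O(c^2)$, so (5) holds for small $c$. Here $\delta\ge c\mu M/\sqrt n$.

*The term $\sqrt K/n$ in (b).* We may assume $n\le K$, since otherwise the previous term dominates. Use $k=K-1$ groups, each of intensity $\mu M/k$. Compare $m_g=1/2$ with $m_g=1/2\pm t$, where the signs are independent and fair and $t^2=\frac14\min(1,\sqrt k/n)$.

Given $L$ labels in a group, its likelihood ratio has second moment $\frac12[(1+4t^2)^L+(1-4t^2)^L]$. Since $L\sim\mathrm{Poi}(\mu n/k)$, the full likelihood ratio has second moment

$$\cosh(4t^2\mu n/k)^k\le e^{8t^4n^2/k}\le e^{1/2}.$$

Thus $\mathrm{TV}\le1/2$. Moreover, $\delta=\mu Mt^2$ and $\mathrm{Var}_iV\le\delta^2/(kt^2)$, where $kt^2\ge\sqrt k/8$. Lemma 4 gives $\Delta_\varphi\gtrsim t^2$.

*The term $1/r_*$ in (c).* Use the same intensities. Draw the $m_g$ independently from one of the two measures in (F2), with $r=\lceil C_2r_*\rceil$.

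Put $y=K\ell/n\ge1$. For a large absolute constant $C_2\ge4$,

$$\frac{en}{kr}\le\frac{2e\log(e+y)}{C_2\,y}\le(e+y)^{-1/2}.$$

Only groups with more than $r$ labels distinguish the priors. Hence

$$\mathrm{TV}\le k\Big(\frac{en}{kr}\Big)^r\le K^{1-C_2/2}\le\frac12 .$$

Here $\delta=2\mu ME_r$, $\mathrm{Var}_iV\le(\mu M)^2/k$ and $r=O(\ell)$. So (5) holds, and $\Delta_\varphi\gtrsim1/r\gtrsim\min(1,1/r_*)$.

*The terms involving $M$.* If $n<\sqrt K$, the bounds above are already of constant order. Assume $n\ge\sqrt K$.

Let $1\le r\le D=O(\ell)$. Suppose $\nu_0,\nu_1$ are laws of $m$ that share $r$ moments and whose integrals of $\varphi$ differ by $e_r\gtrsim1/r$. Apply Lemma 3 with $\theta=1/2$ and $k=\min(K-1,\lfloor\mu M/\mathbb E\lambda\rfloor)$. Then

$$\min(M,Kr^2/D)\lesssim\mathbb EW\le\mu M,\qquad\delta\ge\tfrac12e_r\,\mathbb EW,\qquad\mathrm{Var}_iV\le D\,\mathbb EW .$$

Since $\mathbb EW\gtrsim\sqrt K$, the variance condition in (5) holds. Provided $K\rho^{r+1}e^{-D}\le1/2$, Lemma 4 gives

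$$\Delta_\varphi\gtrsim e_r\min\Big(1,\frac{Kr^2}{MD}\Big). \tag{7}$$

For (b), take $r=1$, let $\nu_0$ be the point mass at $1/2$, and let $\nu_1$ be uniform on $\{0,1\}$. Then $e_1=1/4$. Since $K\rho^2=x^2\le K$, we may take $D=\lceil2\log(e+x)\rceil+1$. Now (7) gives the last term of (b).

For (c), we may assume $M\le K\ell$, since otherwise $\sqrt{K/(M\ell)}\le1/r_*$. Take $D=\lceil\ell\rceil+1$, $r=\lceil\sqrt{M\ell/K}\rceil\le D$, and the measures from (F2). Then $Kr^2/(MD)\gtrsim1$, and (7) gives $\Delta_\varphi\gtrsim1/r\gtrsim\min(1,\sqrt{K/(M\ell)})$. ∎

### B.4. Proof of Theorem 4

Let $\ell=\log(n^2/M)$, so that $K^*\sim M\ell$ and $\ell\asymp\log n$. Since $K/K^*\gtrsim1/\log n$, errors that are polynomially small in $n$ are negligible. Fix $\varepsilon\in(0,1/13)$. Constants in this proof may depend on $\varepsilon$.

Put $\vartheta(x)=\sqrt{x+\pi^2/4}$. The functions $\cos\vartheta$ and $\operatorname{sinc}\vartheta$ are entire in $x$. For a suitable choice of sign,

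$$|\vartheta(z^2)-z|\le\min\{\pi/2,\ \pi^2/(4|z|)\}. \tag{8}$$

**Upper bound.** Let $s^2=4(1-\varepsilon)^2\ell$ and

$$\psi(\lambda)=-\frac{\pi\cos\vartheta(s^2\lambda)}{s^2\lambda}.$$

This function is entire, with $\psi(0)=1$ and $\lambda|\psi(\lambda)|\le\pi/s^2$ for $\lambda\ge0$. By (8), $|\psi(z^2)|\le Ce^{s|\mathrm{Im}\,z|}$. Lemma 1 provides a 2-filter with response $e^{-\varepsilon\lambda}\psi(\lambda)$ and $B\le C(n^2/M)^{(1-\varepsilon)/2}$.

Write $m^2=p(m)+(m-1/8)$, where $p(m)=m^2-m+1/8$ satisfies $|p|\le1/8$ on $[0,1]$. Estimate the affine part with the empirical survival function. Estimate $R_p$ with this filter and $M_0=M$.

By Theorem 1, the expected uniform deviation is $O(n^{-1/2}+(M/n^2)^{\varepsilon/2})$. The bias is at most $\frac18\cdot\frac{\pi K}{s^2\zeta M}$. Hence (6) gives

$$\Delta_\varphi\le\frac{\pi+o(1)}{32(1-\varepsilon)^2}\cdot\frac K{K^*}.$$

**Lower bound.**

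*Step 1: a quadrature formula.* The zeros of $\Omega(x)=\operatorname{sinc}\vartheta(x)$ are $x_j=\pi^2(j^2-1/4)$ for $j\ge1$. We have $\Omega(0)=2/\pi$ and $\Omega'(x_j)=(-1)^j/(2\pi^2j^2)$. Put $c_j=4\pi^2j^2/x_j^2$.

Let $F$ be entire, with $F(0)=0$ and $F(z^2)$ bounded on each horizontal strip. We claim that for $H\ge3$,

$$\Big|\sum_{j\ge1}(-1)^{j+1}c_jF(x_j)-\pi F'(0)\Big|\le Ce^{-H}\int_{\mathbb R}\frac{|F(z^2)|}{|z|^2}\,dv,\qquad z=v+iH. \tag{9}$$

To prove this, integrate $2F(x)/(x^2\Omega(x))$ along the parabola $x=(v+iH)^2$. Close the contour with the arc $x=((l+\frac12)\pi+iy)^2$, $|y|\le H$, for a large integer $l$. By (8), $|\Omega(z^2)|^{-1}\le C|z|e^{-|\mathrm{Im}\,z|}$ on both curves, so the arc contributes $o(1)$ as $l\to\infty$. The residues are $\pi F'(0)$ at zero and $(-1)^jc_jF(x_j)$ at $x_j$. This gives (9).

Taking $F=-\cos\vartheta$ and letting $H\to\infty$ shows that $\sum_jc_j=1$.

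*Step 2: the priors.* Now let $s^2=4\ell/(1-13\varepsilon)$, $H=s^2/4$ and $\Phi(x)=\operatorname{sinc}^6(\varepsilon\sqrt x)$. With $z=v+iH$, let $\kappa$ be the image of the measure $|z|^{-8}dv$ under $v\mapsto|z|^2/s^2$. Its total mass $|\kappa|$ tends to zero. Define $(\lambda,\sigma)$ as follows.

- With probability $(1-|\kappa|)c_j\Phi(x_j)$, set $\lambda=x_j/s^2$ and $\sigma=(-1)^{j+1}$.
- With probability $|\kappa|$, draw $\lambda$ from $\kappa/|\kappa|$ and set $\sigma=0$.
- Otherwise, set $\lambda=\sigma=0$.

Use the signed priors with $k=K-1$, with $\nu_0$ the point mass at $1/2$ and $\nu_1$ uniform on $\{0,1\}$. Groups with $\sigma=0$ have $m=1/2$ under both priors, so (4) remains valid.

Since $x^3\Phi(x)\le\varepsilon^{-6}$ for $x\ge0$ and $\int|z|^{-2}dv\le C$, we have

$$\mathbb E\lambda^j\le Cs^{-2j}\qquad(j=1,2,3). \tag{10}$$

Apply (9) to $F(x)=x\Phi(x)$ and let the height of the contour tend to infinity. This gives $\mathbb E[\sigma\lambda]=(1-|\kappa|)\pi/s^2$. In the notation of Lemma 4,

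$$\delta=(1+o(1))\frac{\pi K}{4s^2},\qquad\mathrm{Var}_iV\le\frac{CK}{s^4}=o(\delta^2),\qquad\mathbb EW\le\frac{CK}{s^2}=o(M).$$

*Step 3: the priors cannot be distinguished.* For $t\ge2$, apply (9) to $F(x)=\Phi(x)\mathrm{Poi}(t;x/s^2)$, which has $F(0)=F'(0)=0$. On the line $z=v+iH$,

$$|\mathrm{Poi}(t;z^2/s^2)|=e^{2H^2/s^2}\,\mathrm{Poi}(t;|z|^2/s^2),\qquad|\Phi(z^2)|\le e^{6\varepsilon H}|\varepsilon z|^{-6}.$$

With $\kappa_t=\int\mathrm{Poi}(t;\lambda)\,\kappa(d\lambda)$, we obtain

$$|a_t|\le Ce^{-(1-12\varepsilon)s^2/8}\,\kappa_t .$$

We bound the squared Hellinger distance for one group by splitting the outcomes according to the number $l$ of labels.

Outcomes with $l\le1$ have equal probabilities under the two priors.

An outcome with $l=2$ and $t$ examples has probability at least $\kappa_t\mathrm{Bin}(2;t,\rho)/4$ under either prior. By (4) and (10), these outcomes contribute at most

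$$C\sum_{t\ge2}\mathrm{Bin}(2;t,\rho)\frac{a_t^2}{\kappa_t}\le C\rho^2e^{-(1-12\varepsilon)s^2/4}\sum_t\binom t2\kappa_t\le C\rho^2e^{-(1-12\varepsilon)s^2/4}.$$

Outcomes with $l\ge3$ contribute at most $2\,\mathbb P(L\ge3)\le\rho^3\mathbb E\lambda^3\le C\rho^3$.

Sum over the groups and use $K\le M\ell$, which holds for large $n$. The total squared Hellinger distance is at most

$$C\ell\left[\Big(\frac{n^2}M\Big)^{-\varepsilon/(1-13\varepsilon)}+\frac{n^3}{M^2}\right]\longrightarrow0 .$$

Hence $\mathrm{TV}\to0$.

*Step 4: conclusion.* Lemma 4 with $A_1=1+\varepsilon$ and $t=\min(\varepsilon,\mu)$ gives

$$\Delta_\varphi\ge\frac{(1-o(1))\,\delta}{2(1+\varepsilon)^2M}=\frac{(1-13\varepsilon)(\pi-o(1))}{32(1+\varepsilon)^2}\cdot\frac K{K^*}.$$

Letting $\varepsilon\to0$ in the upper and lower bounds completes the proof. ∎
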